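\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\hat x}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}

\title{Acceleration Squares the Rate of Gradient Descent\\
on Convex Problems Only up to $O(1/k^3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed smooth convex problem, gradient descent always beats its
worst-case $O(1/k)$ bound, and its rate can be $O(1/k^a)$ for any $a>1$.
For quadratics and under growth conditions, acceleration turns this rate
into $O(1/k^{2a})$. We determine what can be guaranteed under convexity
alone. We give a single first-order method, which does not know $a$, that
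converges at the rate $O(1/k^{\min\{2a,\,a+3\}})$ whenever gradient descent
converges at the rate $O(1/k^a)$, with an extra logarithmic factor when
$a=3$. The result extends to regularized problems. The exponent is tight
for every $a>1$: in Hilbert space, no deterministic or randomized
first-order method can guarantee more, even along a subsequence. The same
construction gives convex problems on which gradient descent converges
linearly, with a ratio arbitrarily close to one, and no first-order method
saves more than an absolute constant factor in iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{eq:f}
\min_x\; f(x),
\end{equation}
where $f$ is a convex function on a real Hilbert space that has an
$L$-Lipschitz gradient and attains its minimum $f^*$. Gradient descent with
a step size $\bar\alpha\in(0,1/L]$ produces the iterates and errors
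\begin{equation}\label{eq:gd}
x_{k+1}\coloneqq x_k-\bar\alpha\nabla f(x_k),\qquad
\Delta_k\coloneqq f(x_k)-f^*,\qquad k=0,1,2,\dotsc.
\end{equation}
The classical bound is $\Delta_k=O(1/k)$. Lee and Wright \cite{LeeW19}
showed that no fixed problem attains it, because $\Delta_k=o(1/k)$ always
holds. Their example $f(x)=x^p$, for which $\Delta_k$ has order
$k^{-p/(p-2)}$, shows how widely the true rate varies from one problem to
another.

This observation leaves a gap in the usual case for acceleration, which
compares the worst-case bounds $O(1/k)$ and $O(1/k^2)$. Suppose that
gradient descent in fact achieves $\Delta_k=O(k^{-a})$ on the problem at
hand. How much better can a first-order method be guaranteed to do? For
quadratics, and for functions that satisfy a growth condition as $x^p$
does, the exponent can be doubled. We show that for general convex
functions the best exponent is
\[
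\min\{2a,\;a+3\}.
\]
Doubling therefore needs no structure beyond convexity until $a$ reaches
$3$, and it cannot be guaranteed beyond that point.

The positive half of this statement starts from the fact that a block of
gradient steps is almost one long proximal step. To quantify this, let
\begin{equation}\label{eq:gap}
\gap(y,v)\coloneqq\sup_x\,\{f(y)+\ip{v}{x-y}-f(x)\}\in[0,\infty],
\end{equation}
the least $\epsilon$ for which $v$ is an $\epsilon$-subgradient of $f$ at
$y$. By replacing $f$ with $\bar\alpha f$, we may assume when proving upper
bounds that $\bar\alpha=1$ and $L\le1$.

\begin{lemma}\label{lem:block}
Let $\bar\alpha=1$, $L\le 1$, and $G_t\coloneqq\|\nabla f(x_t)\|$. Then
$\{G_t\}$ is nonincreasing. For $s<t$, the mean step
$\bar g\coloneqq(x_s-x_t)/(t-s)$ satisfies
\begin{equation}\label{eq:block}
\|\bar g\|\le G_s,\qquad \gap(x_t,\bar g)\le(t-s)(G_s^2-G_t^2),
\end{equation}
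and moreover $(t-s)G_t^2\le\Delta_s$.
\end{lemma}

\begin{proof}
Write $g_i\coloneqq\nabla f(x_i)=x_i-x_{i+1}$. Cocoercivity of $\nabla f$
gives $\ip{g_i-g_{i+1}}{g_i}\ge\|g_i-g_{i+1}\|^2$, that is,
$\ip{g_i}{g_{i+1}}\ge G_{i+1}^2$. Hence $G_{i+1}\le G_i$, and convexity
gives
\[
f(x_i)-f(x_{i+1})\ge\ip{g_{i+1}}{g_i}\ge G_{i+1}^2 .
\]
Summing this over $s\le i<t$ proves the last claim. For $s\le r<t$,
\[
\gap(x_t,g_r)=f(x_t)-f(x_r)+\ip{g_r}{x_r-x_t}
\le\sum_{i=r}^{t-1}\bigl(\ip{g_r}{g_i}-G_{i+1}^2\bigr)
\le(t-s)(G_s^2-G_t^2).
\]
Since $\bar g$ is the average of $g_s,\dotsc,g_{t-1}$ and $\gap(x_t,\cdot)$
is convex, \eqref{eq:block} follows.
\end{proof}

By a \emph{first-order method} we mean any rule that queries $f$ and
$\nabla f$ at successive points and reports a point $\hx_k$ after $k$
queries. Queries and reports are Borel functions of the earlier answers and
of a random seed. No span condition is imposed. Our first result is proved
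in Section~\ref{sec:main}.

\begin{theorem}\label{thm:upper}
There is a deterministic first-order method, depending only on $x_0$ and
$\bar\alpha$, with the following property. For every problem \eqref{eq:f}
with $L\le1/\bar\alpha$ and every $a>0$ such that $\Delta_k=O(k^{-a})$,
\begin{equation}\label{eq:rates}
f(\hx_k)-f^*=
\begin{cases}
O(k^{-2a}), & a<3,\\
O(k^{-6}\log^5k), & a=3,\\
O(k^{-a-3}), & a>3.
\end{cases}
\end{equation}
\end{theorem}

Section~\ref{sec:reg} extends this theorem to regularized problems, with
proximal gradient as the reference method. Section~\ref{sec:tight} proves
the matching lower bound.

\begin{theorem}\label{thm:lower}
For every $a>1$, there are a point $x_0\in\ell^2$ and a random problem
\eqref{eq:f} on $\ell^2$ with $L=1$ such that:
\begin{enumerate}
\item for every realization of $f$ and every $\bar\alpha\in(0,1]$, gradient
descent has $\Delta_k=O(k^{-a})$;
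\item every first-order method satisfies, with probability one,
\[
\liminf_{k\to\infty}\;k^{\min\{2a,\,a+3\}}\bigl(f(\hx_k)-f^*\bigr)>0 .
\]
\end{enumerate}
\end{theorem}

The method may know $a$, $f^*$, and the distribution of $f$. By Fubini's
theorem, each method has one fixed function on which it obeys the lower
bound at all large $k$. Infinite dimension is needed for a statement of
this kind, since cutting-plane methods converge linearly in any fixed
dimension. We do not know whether a logarithmic factor is necessary at
$a=3$.

When gradient descent converges linearly, with error $e^{-\mu k}$, one
might hope to replace $\mu$ by a multiple of $\sqrt\mu$, as is possible for
strongly convex functions. Convexity alone does not allow this.

\begin{theorem}\label{thm:linear}
For every $\mu\in(0,1/200]$, there are a point $x_0\in\ell^2$ and a random
problem \eqref{eq:f} on $\ell^2$ with $L=1$ such that
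$\Delta_k\le e^{-\bar\alpha\mu k}$ for all $k$ and all
$\bar\alpha\in(0,1]$, while every first-order method satisfies, with
probability one, $f(\hx_k)-f^*\ge e^{-140\mu k}$ for all large $k$.
\end{theorem}

\paragraph{Related Work.}
The accelerated counterpart of the $o(1/k)$ rate of \cite{LeeW19} is the
$o(1/k^2)$ rate of \cite{AttP16}. Siegel and Wojtowytsch \cite{SieW23}
describe how slowly gradient flow can converge on a fixed function. Hinder
and Jiang \cite{HinJ26} turn finite-horizon lower bounds into asymptotic
ones in Hilbert space. These works concern the slowest members of a
function class, whereas we group problems by the rate that gradient descent
achieves on them.

For quadratics, doubling of the exponent and its optimality are known
\cite{Nem92,VelY22}; see also \cite{Bac25}. Under H\"older growth, doubling
is achieved by restarts \cite{NemN85,RouA20} or, with a further flatness
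condition, by momentum \cite{AujDR19}. Quadratic growth gives accelerated
linear rates \cite{NecNG19}. Growth conditions constrain $f$ on a whole
sublevel set or neighborhood of the solutions, while our hypothesis
concerns a single trajectory. Gradient descent is known to be optimal on
certain classes that contain nonconvex functions \cite{GuiIGM22,YueFL23};
the functions in Theorem~\ref{thm:linear} are convex.

Several of our tools have precedents. Lemma~\ref{lem:track} is modeled on
optimal-order error estimates for the implicit Euler scheme
\cite{Rul96,NocSV00}. We measure inexactness by $\epsilon$-subgradients, as
in \cite{SolS99}, and our inner iteration is an estimate-sequence method
\cite{Nes13,Tse08}. The lower bounds use maxima of affine functions
\cite{NemY83}, smoothing by infimal convolution \cite{GuzN15}, and random
directions combined with a term that makes distant queries uninformative
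\cite{WooS16,DiaG20}. To our knowledge, Theorem~\ref{thm:upper} for $a>1$,
the exponent $a+3$, and Theorem~\ref{thm:linear} are new.

\section{Upper Bounds on Unconstrained Smooth Problems}\label{sec:main}

Throughout this section, $\bar\alpha=1$ and $L\le1$. The hypothesis
$\Delta_k=O(k^{-a})$ says little about $f$ away from the sequence
$\{x_k\}$, so our method stays close to that sequence while moving along it
faster. We first build a step that stands in for $\tau$ gradient steps at a
cost of $O(\sqrt\tau)$ gradients. We then bound the drift of a sequence of
such steps, and finally choose their lengths.

\subsection{Long Steps}\label{sec:long}

Let $\tau\in\{1,4,16,\dotsc\}$. A \emph{long step of length $\tau$} maps a
point $y$ and a vector $v$ to a new pair $(y^+,v^+)$. Set
$m\coloneqq32\sqrt\tau$, $\lambda_i\coloneqq i/(2\tau)$,
$\Lambda_i\coloneqq\sum_{l\le i}\lambda_l=i(i+1)/(4\tau)$, and
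$u_0=w_0\coloneqq y-\tau v$. For $i=1,\dotsc,m$, compute
\begin{subequations}\label{eq:long}
\begin{align}
\bar w_i&\coloneqq(\Lambda_{i-1}w_{i-1}+\lambda_iu_{i-1})/\Lambda_i,\\
u_i&\coloneqq y-\frac{\tau}{1+\Lambda_i}
 \Bigl(v+\sum_{l=1}^i\lambda_l\nabla f(\bar w_l)\Bigr),\label{eq:u}\\
w_i&\coloneqq(\Lambda_{i-1}w_{i-1}+\lambda_iu_i)/\Lambda_i .
\end{align}
\end{subequations}
The output is $y^+\coloneqq w_m$ and $v^+\coloneqq(y-y^+)/\tau$. An exact
proximal step would have $\gap(y^+,v^+)=0$. The next lemma bounds this gap
by a quantity that telescopes from one step to the next.

\begin{lemma}\label{lem:long}
If $\gap(y,v)<\infty$, then a long step of length $\tau$ satisfies
\begin{equation}\label{eq:contract}
34\gap(y^+,v^+)\le\gap(y,v)+\frac\tau2\bigl(\|v\|^2-\|v^+\|^2\bigr).
\end{equation}
If $v=0$, then also
\begin{equation}\label{eq:finish}
f(y^+)\le f(x)+\|x-y\|^2/\tau\quad\text{for all }x.
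\end{equation}
\end{lemma}

\begin{proof}
Let $q(x)\coloneqq\|x-y\|^2/(2\tau)$, $\Phi\coloneqq f+q$, and
$\Phi^*\coloneqq\min\Phi$. Define the concave dual function
\begin{equation}\label{eq:D}
D(v')\coloneqq\inf_x\{f(x)-\ip{v'}{x-y}\}-\frac\tau2\|v'\|^2
=f(y)-\gap(y,v')-\frac\tau2\|v'\|^2 .
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:dual}
D(v')\le\Phi^*,\qquad \Phi(y-\tau v')-D(v')=\gap(y-\tau v',v').
\end{equation}
Let $\ell(x)\coloneqq f(y)-\gap(y,v)+\ip{v}{x-y}$, so that $\ell\le f$, and
let $\ell_i$ be the linearization of $f$ at $\bar w_i$. The function
\[
\Psi_i\coloneqq\ell+\sum_{l=1}^i\lambda_l\ell_l+(1+\Lambda_i)q
\]
is $(1/\tau)$-strongly convex and is minimized at $u_i$. We claim that
\begin{equation}\label{eq:est}
\Psi_i(u_i)\ge D(v)+\Lambda_i\Phi(w_i).
\end{equation}
Equality holds for $i=0$. If \eqref{eq:est} holds for $i-1$, then
\begin{align*}
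\Psi_i(u_i)
&\ge D(v)+\Lambda_{i-1}\Phi(w_{i-1})+\frac{\|u_i-u_{i-1}\|^2}{2\tau}
 +\lambda_i(\ell_i+q)(u_i)\\
&\ge D(v)+\Lambda_i(\ell_i+q)(w_i)
 +\frac{\Lambda_i^2}{2\tau\lambda_i^2}\|w_i-\bar w_i\|^2
 \;\ge\; D(v)+\Lambda_i\Phi(w_i).
\end{align*}
The second inequality uses $\Phi\ge\ell_i+q$ and the convexity of
$\ell_i+q$. The third uses $\tau\lambda_i^2\le\Lambda_i$ and $L\le1$.

Put $\nu_i\coloneqq(y-u_i)/\tau$. The convex function
$\Psi_i/(1+\Lambda_i)-q$ lies below $f$ and has the subgradient $\nu_i$ at
$u_i$. By \eqref{eq:D}, this implies
$\Psi_i(u_i)\le(1+\Lambda_i)D(\nu_i)$. Combining this with \eqref{eq:est}
gives
\[
\Lambda_i\bigl(\Phi(w_i)-\Phi^*\bigr)
+(1+\Lambda_i)\bigl(\Phi^*-D(\nu_i)\bigr)\le E\coloneqq\Phi^*-D(v),
\]
where both terms on the left are nonnegative. Since
$w_m=\sum_i\lambda_iu_i/\Lambda_m$, we have
$v^+=\sum_i\lambda_i\nu_i/\Lambda_m$. By \eqref{eq:dual}, the concavity of
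$D$, and $\Lambda_m\ge256$,
\[
\gap(y^+,v^+)=\Phi(y^+)-D(v^+)
\le\frac{E}{\Lambda_m}\Bigl(1+\sum_{i=1}^m\frac{\lambda_i}{1+\Lambda_i}\Bigr)
\le\frac{1+\log(1+\Lambda_m)}{\Lambda_m}E\le\frac{E}{35}.
\]
On the other hand, \eqref{eq:D}, \eqref{eq:dual}, and $\gap(y,v^+)\ge0$
yield
\[
E\le\Phi(y^+)-D(v)\le\gap(y^+,v^+)+\gap(y,v)
+\frac\tau2\bigl(\|v\|^2-\|v^+\|^2\bigr).
\]
These two bounds prove \eqref{eq:contract}.

If $v=0$, then $\ell\equiv D(0)=f^*$. Now \eqref{eq:est} and
$\Psi_m(u_m)\le\Psi_m(x)$ give
$\Lambda_mf(y^+)\le\Lambda_mf(x)+(1+\Lambda_m)q(x)$, which implies
\eqref{eq:finish}.
\end{proof}

\subsection{Following Gradient Descent}\label{sec:track}

\begin{lemma}\label{lem:track}
Let $\tau_1,\dotsc,\tau_J$ be powers of $4$ with
$\tau_j\le\tau_{j+1}\le4\tau_j$. Given an integer $t_0\ge1$, put
$t_j\coloneqq t_{j-1}+\tau_j$. Let
$(y_0,v_0)\coloneqq(x_{t_0},\nabla f(x_{t_0}))$, and obtain $(y_j,v_j)$
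from $(y_{j-1},v_{j-1})$ by a long step of length $\tau_j$. Then
\begin{equation}\label{eq:S}
\|y_J-x_{t_J}\|^2\le3S,\qquad\text{where}\quad
S\coloneqq\tau_1^2G_{t_0}^2
+\sum_{j=1}^{J-1}(\tau_{j+1}^2-\tau_j^2)\,G_{t_{j-1}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
d_j\coloneqq y_j-x_{t_j},\quad
\bar g_j\coloneqq\frac{x_{t_{j-1}}-x_{t_j}}{\tau_j},\quad
\epsilon_j\coloneqq\gap(y_j,v_j),\quad
Q\coloneqq\sum_{j=1}^J\tau_j^2\|v_j-\bar g_j\|^2 .
\]
We have $d_0=0$ and $\epsilon_0=0$, and every $\epsilon_j$ is finite by
Lemma~\ref{lem:long}. Adding the $\epsilon$-subgradient inequalities at
$y_j$ and $x_{t_j}$ and applying Lemma~\ref{lem:block}, we get
\[
\ip{v_j-\bar g_j}{d_j}\ge-\epsilon_j-\tau_j(G_{t_{j-1}}^2-G_{t_j}^2).
\]
Take squared norms in $d_{j-1}=d_j+\tau_j(v_j-\bar g_j)$ and sum over $j$.
After summation by parts, this gives
\begin{equation}\label{eq:drift}
\|d_J\|^2+Q\le2\sum_{j=1}^J\tau_j\epsilon_j
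+2\sum_{j=1}^J\tau_j^2(G_{t_{j-1}}^2-G_{t_j}^2)
\le2\sum_{j=1}^J\tau_j\epsilon_j+2S .
\end{equation}
Next, multiply \eqref{eq:contract} for the $j$th step by $\tau_j$ and sum
by parts again. Using $\tau_{j+1}\le4\tau_j$ and
$\frac12\|v_j\|^2\le G_{t_{j-1}}^2+\|v_j-\bar g_j\|^2$, we find
\begin{align*}
34\sum_{j=1}^J\tau_j\epsilon_j
&\le4\sum_{j=1}^J\tau_j\epsilon_j+\frac{\tau_1^2}{2}\|v_0\|^2
 +\frac12\sum_{j=1}^{J-1}(\tau_{j+1}^2-\tau_j^2)\|v_j\|^2\\
&\le4\sum_{j=1}^J\tau_j\epsilon_j+S+15Q .
\end{align*}
Thus $2\sum_j\tau_j\epsilon_j\le Q+S/15$. When this is substituted into
\eqref{eq:drift}, the term $Q$ cancels and \eqref{eq:S} follows.
\end{proof}

\subsection{Choice of Step Lengths}\label{sec:schedule}

Lemma~\ref{lem:track} indicates where the threshold $a=3$ comes from. To
cover iterations $t$ through $2t$ with about $K$ gradients, we need
$\tau\approx(t/K)^2$. The resulting drift is about
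$\tau G_t\approx t^{(3-a)/2}/K^2$. Over the range $K\le t\le K^2$, this is
largest at the right end when $a<3$ and at the left end when $a>3$. We
therefore give both ends a fixed share of the budget.

For $K=2^I$ and $i=0,\dotsc,I$, let
\[
\omega_i\coloneqq\min\{(i+1)^2,\;(I-i+1)^2,\;I+1\},\qquad
N_i\coloneqq\lceil K2^{-i}/\omega_i\rceil .
\]
A \emph{run with parameter $K$} has three stages.
\begin{enumerate}
\item Take $K$ gradient steps from $x_0$ and set
$(y,v)\coloneqq(x_K,\nabla f(x_K))$.
\item For $i=0,\dotsc,I$, update $(y,v)$ by $N_i$ long steps of length
$4^i$.
\item Take one long step of length $K^2$ from $(y,0)$, and return the
resulting point $\hat y_K$.
\end{enumerate}
Since $\sum_i1/\omega_i\le\pi^2/3+1<4.3$, the number of gradients used is
at most
\[
(K+1)+32\sum_{i=0}^I(K/\omega_i+2^i)+32K\le240K .
\]
Our method performs runs with $K=1,2,4,\dotsc$ and reports the output of
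the last completed run (or $x_0$, before the first run ends).

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a run. Let $T_{-1}\coloneqq K$ and $T_i\coloneqq T_{i-1}+N_i4^i$. Then
$T_i\ge K2^i/\omega_i$, and in particular $T_I\ge K^2$. We apply
Lemma~\ref{lem:track} to the second stage. The step length changes only
after the last step of length $4^i$, and that step starts at a time
$t_{j-1}\ge T_{i-1}$. Hence
\[
S\le G_K^2+15\sum_{i=0}^{I-1}16^iG_{T_{i-1}}^2
\le16\Bigl(G_K^2+15\sum_{i=0}^{I}16^iG_{T_i}^2\Bigr).
\]
Using \eqref{eq:finish} with $x=x_{T_I}$, we obtain for every problem
\eqref{eq:f} that
\begin{equation}\label{eq:instance}
f(\hat y_K)-f^*\le\Delta_{K^2}
+\frac{48}{K^2}\Bigl(G_K^2+15\sum_{i=0}^I16^iG_{T_i}^2\Bigr).
\end{equation}

Now let $\Delta_t=O(t^{-a})$. Lemma~\ref{lem:block} with
$s=\lfloor t/2\rfloor$ gives $G_t^2=O(t^{-a-1})$, so \eqref{eq:instance}
becomes
\[
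f(\hat y_K)-f^*
=O\Bigl(K^{-2a}+K^{-a-3}\sum_{i=0}^I2^{(3-a)i}\omega_i^{a+1}\Bigr).
\]
If $a>3$, the sum is $O(1)$, because $\omega_i\le(i+1)^2$. If $a<3$, it is
$O(K^{3-a})$, because $\omega_i\le(I-i+1)^2$. If $a=3$, it is at most
$(I+1)^5$. Finally, the runs with parameters up to $2K$ use fewer than
$960K$ gradients in total. So after $k\ge240$ queries, the last completed
run has $K\ge k/960$, and \eqref{eq:rates} follows.
\end{proof}

\section{Regularized Problems}\label{sec:reg}

We next consider
\begin{equation}\label{eq:F}
\min_x\;F(x)\coloneqq f(x)+\psi(x),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient, $\psi$ is closed,
proper, and convex, and $F$ attains its minimum $F^*$. The reference method
is now proximal gradient,
\begin{equation}\label{eq:pg}
x_{k+1}\coloneqq\operatorname{prox}_{\bar\alpha\psi}
\bigl(x_k-\bar\alpha\nabla f(x_k)\bigr),\qquad\bar\alpha\in(0,1/L].
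\end{equation}

\begin{theorem}\label{thm:reg}
There is a deterministic method, depending only on $x_0$ and $\bar\alpha$
and using at most one proximal mapping of a multiple of $\psi$ per gradient
of $f$, with the following property. Whenever \eqref{eq:pg} satisfies
$F(x_k)-F^*=O(k^{-a})$, the error $F(\hx_k)-F^*$ obeys the bounds in
\eqref{eq:rates}.
\end{theorem}

\begin{proof}
Scale $F$ so that $\bar\alpha=1$ and $L\le1$, and define $\Delta_k$ and
$\gap$ with $F$ in place of $f$. Sections~\ref{sec:track} and
\ref{sec:schedule} rely only on Lemmas~\ref{lem:block} and \ref{lem:long}
and on an initial subgradient of norm $G_{t_0}$. It suffices to supply
these three ingredients.

For $i\ge1$, let
$\xi_i\coloneqq x_{i-1}-\nabla f(x_{i-1})-x_i\in\partial\psi(x_i)$ and
$p_i\coloneqq\nabla f(x_i)+\xi_i\in\partial F(x_i)$. We set
$G_i\coloneqq\|p_i\|$ and use $p_{t_0}$ as the initial subgradient. The
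step is $g_i\coloneqq x_i-x_{i+1}=\nabla f(x_i)+\xi_{i+1}$. Monotonicity of
$\partial\psi$ and cocoercivity of $\nabla f$ give, respectively,
\[
\ip{p_i-g_i}{g_i}\ge0,\qquad\ip{g_i-p_{i+1}}{p_{i+1}}\ge0 .
\]
Thus $G_{i+1}\le\|g_i\|\le G_i$ and
$F(x_i)-F(x_{i+1})\ge\ip{p_{i+1}}{g_i}\ge G_{i+1}^2$. Linearizing $f$ at
$x_r$ and $\psi$ at $x_{r+1}$ shows that
\[
\gap(x_{r+1},g_r)\le f(x_{r+1})-f(x_r)+\ip{\nabla f(x_r)}{g_r}
\le\ip{g_r-p_{r+1}}{g_r}\le G_r^2-G_{r+1}^2 .
\]
Therefore, for $1\le s\le r<t$,
\[
\gap(x_t,g_r)\le G_r^2-G_{r+1}^2
+\sum_{i=r+1}^{t-1}\bigl(\ip{g_r}{g_i}-G_{i+1}^2\bigr)
\le(t-s)(G_s^2-G_t^2).
\]
Averaging over $r$, we see that Lemma~\ref{lem:block} holds for $s\ge1$.

In the long step, we apply $\operatorname{prox}_{\beta_i\psi}$, with
$\beta_i\coloneqq\tau\Lambda_i/(1+\Lambda_i)$, to the right-hand side of
\eqref{eq:u}. In the proof of Lemma~\ref{lem:long}, define $\Phi$, $D$, and
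$\ell$ using $F$, keep $\ell_i$ as the linearization of $f$, and add
$\Lambda_i\psi$ to $\Psi_i$. Terms multiplied by $\Lambda_0=0$ are omitted.
Then $u_i$ minimizes $\Psi_i$, and the induction for \eqref{eq:est} holds
with $\ell_i+\psi+q$ in place of $\ell_i+q$. The convex function
$\Psi_i/(1+\Lambda_i)-q$ lies below $F$ and has the subgradient $\nu_i$ at
$u_i$, so the rest of that proof is unchanged.
\end{proof}

\section{Tightness of the Exponent $\min\{2a,a+3\}$}\label{sec:tight}

We first describe a family of functions whose minimizers involve infinitely
many hidden directions, of which each query exposes at most two. We then
choose members of the family on which gradient descent is fast.

\subsection{Functions with Hidden Directions}\label{sec:hidden}

Identify $\ell^2$ with the Hilbert sum
$\R\oplus\R^{n_1}\oplus\R^{n_2}\oplus\cdots$. Let $e_0$ be the unit vector
of the first summand, and let $e_j$, $j\ge1$, be independent and uniformly
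distributed on the unit spheres of the spaces $\R^{n_j}$. Write
$x^{(j)}\coloneqq\ip{e_j}{x}$. Given positive numbers
$\gamma_j,\theta_j,c_j$, affine functions $\ell_j\colon\R\to\R$, and a
convex function $\varphi\colon\R\to[0,\infty)$ with $\varphi(0)=0$, define
\begin{gather}
r_j(x)\coloneqq\gamma_j(\theta_j-x^{(j)}),\qquad
b_j(x)\coloneqq\ell_j(x^{(0)})+c_j(2c_j-x^{(j)}),\notag\\
h(x)\coloneqq\max\Bigl\{\varphi(x^{(0)}),\;2(\|x\|-3),\;
\sup_{j\ge1}r_j(x),\;\sup_{j\ge1}b_j(x)\Bigr\}.\label{eq:h}
\end{gather}
We also allow the terms $b_j$ to be omitted altogether. Set
$m_j\coloneqq\gamma_j\theta_j$ and $n_j\coloneqq\lceil j^3/\gamma_j^2\rceil$,
and assume the following.
\begin{enumerate}
\item[(A1)] The functions $\varphi$, $r_j$, and $b_j$ are $1$-Lipschitz and
are at most $1$ at the origin.
\item[(A2)] $\sum_j\theta_j^2\le1$, the sequence $\{\gamma_j\}$ is
nonincreasing, and $m_j-m_{j+1}\ge4\gamma_j^2$.
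\item[(A3)] There are disjoint intervals $W_j\subset(0,\infty)$ such that
$b_j(x)<\varphi(x^{(0)})$ whenever $x^{(0)}\notin W_j$ and
$x^{(j)}\ge-\gamma_j$.
\end{enumerate}
Then $h$ is convex, nonnegative, and $2$-Lipschitz, and it vanishes at
$\bar x\coloneqq\sum_j\theta_je_j$. Our objective is its Moreau envelope
\begin{equation}\label{eq:env}
f(x)\coloneqq\min_{x'}\;\bigl\{h(x')+\tfrac12\|x'-x\|^2\bigr\},
\end{equation}
and $P(x)$ denotes the minimizer in \eqref{eq:env}. The function $f$ is
convex, its gradient $\nabla f(x)=x-P(x)\in\partial h(P(x))$ is
$1$-Lipschitz, and $h(P(x))\le f(x)\le h(x)$. In particular, $f^*=0$.
Gradient descent takes the form
$x_{k+1}=(1-\bar\alpha)x_k+\bar\alpha P(x_k)$. Since $P$ is nonexpansive
and fixes $\bar x$,
\begin{equation}\label{eq:ball}
\|P(x_k)-\bar x\|\le\|x_k-\bar x\|\le\|x_0-\bar x\| .
\end{equation}

We call an index $j\ge1$ \emph{active} at $x$ if $r_j$ or $b_j$ equals $h$
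at the point $P(x)$. We call it \emph{hidden} at $x$ if
$|x^{(j)}|\le\gamma_j\|x\|/9$.

\begin{lemma}\label{lem:two}
At any point $x$, at most two hidden indices are active. If two indices
$i<j$ are hidden at $x$, then $f(x)\ge m_j/2$.
\end{lemma}

\begin{proof}
Let $\tx\coloneqq P(x)$. If $\|x\|>9$, then $\|\tx\|>7$, so
$2(\|\tx\|-3)>\|\tx\|+1$. By (A1), no index is active, and
$f(x)\ge8>m_j/2$.

Suppose that $\|x\|\le9$, and let $j$ be hidden, so that
$|x^{(j)}|\le\gamma_j$. Then $\tx^{(j)}\ge-\gamma_j$. Otherwise, a small
increase of $\tx^{(j)}$ would raise none of the terms in \eqref{eq:h} and
would reduce $\|\tx-x\|$. By (A3), at most one hidden index therefore has
$b_j(\tx)=h(\tx)$.

Call the remaining hidden indices \emph{ordinary}. An ordinary index has
$\tx^{(j)}\le2\gamma_j$. Otherwise, lowering $\tx^{(j)}$ by a small $t>0$
would raise $h$ by at most $\gamma_jt$ and would reduce
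$\frac12\|\tx-x\|^2$ by more than $\gamma_jt$. So for ordinary $j$,
\[
m_j-2\gamma_j^2\le r_j(\tx)\le m_j+\gamma_j^2 .
\]
If $i<j$ are both ordinary, (A2) gives
$r_i(\tx)-r_j(\tx)\ge m_i-m_{i+1}-3\gamma_i^2>0$. Thus only the smallest
ordinary index can be active, which proves the first claim.

Of any two hidden indices $i<j$, at least one, say $l$, is ordinary. Since
$4\gamma_l^2\le m_l$, we have $f(x)\ge r_l(\tx)\ge m_l/2\ge m_j/2$.
\end{proof}

\begin{lemma}\label{lem:hard}
For every first-order method, with probability one,
$f(\hx_k)\ge m_{3k+1}/2$ for all large $k$.
\end{lemma}

\begin{proof}
Define $f_{-j}$ in the same way as $f$, but with $r_j$ and $b_j$ deleted
from \eqref{eq:h}. If $j$ is not active at $x$, this deletion leaves $h$
unchanged near $P(x)$. By convexity, $f$ and $f_{-j}$ then have the same
value and gradient at $x$.

Run the method on $f$ and on each $f_{-j}$ with the same seed. The first
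$j$ queries and the reports $\hx_1,\dotsc,\hx_j$ of the run on $f_{-j}$ are
independent of $e_j$. For fixed $x$, we have
$\mathbb{E}\ip{e_j}{x}^2\le\|x\|^2/n_j$. By Markov's inequality, the
probability that $j$ fails to be hidden at one of these $2j$ points is at
most $162j/(n_j\gamma_j^2)\le162/j^2$. By the Borel--Cantelli lemma, there
is almost surely a $j_0$ such that no such failure occurs for $j\ge j_0$.

Fix $k\ge j_0$ and $j\ge k$. As long as $j$ has not been active at a query
of the run on $f$, that run receives the same answers as the run on
$f_{-j}$. So if $j$ is active for the first time at one of the first $k$
queries, it is hidden at that query. If it is active at none of them, it is
hidden at $\hx_k$. By Lemma~\ref{lem:two}, at most $2k$ indices $j\ge k$
are of the first kind. At least two of the indices $k,\dotsc,3k+1$ are
therefore hidden at $\hx_k$, and Lemma~\ref{lem:two} gives the bound.
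\end{proof}

\subsection{The Exponent $2a$}\label{sec:2a}

This exponent is known to be optimal for quadratics \cite{Nem92,VelY22}. We
include a short argument that gives the form stated in
Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $1<a\le3$]
Take $\varphi\equiv0$, omit the terms $b_j$, and set
\[
\gamma_j\coloneqq\sigma j^{-a-1/2},\qquad
\theta_j\coloneqq8\sigma j^{-a+1/2},
\]
with $\sigma>0$ so small that $\sum_j\theta_j^2\le1$. Then
$m_j=8\sigma^2j^{-2a}$ and $m_j-m_{j+1}\ge m_j/(2j)=4\gamma_j^2$, so the
assumptions of Section~\ref{sec:hidden} hold. Lemma~\ref{lem:hard} proves
the second claim of the theorem.

Start gradient descent at $x_0=0$, so that $\Delta_k\le m_1\le1$, and let
$\tx\coloneqq P(x_k)$. By \eqref{eq:ball}, $\|\tx\|\le2$. Hence $h$ is
nonincreasing in every $x^{(j)}$ near $\tx$, and induction on $k$ gives
$\tx^{(j)}\ge x_k^{(j)}\ge0$. The point
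$x'\coloneqq\tx+\sum_j(\theta_j-\tx^{(j)})_+e_j$ has norm at most $3$, so
it minimizes $h$ and $f$. Since $r_j(\tx)\le\Delta_k$,
\[
\|x'-\tx\|^2\le\sum_j\min\{\theta_j,\Delta_k/\gamma_j\}^2
=O\bigl(\Delta_k^{1-1/a}\bigr),
\]
as is seen by splitting the sum at $j=\Delta_k^{-1/(2a)}$. We also have
$\|x_k-\tx\|^2\le2\Delta_k$ and
$\Delta_k\le\|\nabla f(x_k)\|\,\|x_k-x'\|$. It follows that
$\|\nabla f(x_k)\|^2\ge c\Delta_k^{1+1/a}$ for a constant $c>0$. Therefore
$\Delta_{k+1}\le\Delta_k-\frac12\bar\alpha c\Delta_k^{1+1/a}$. Unless
$\Delta_k$ reaches zero, $\Delta_k^{-1/a}$ thus grows by at least
$\bar\alpha c/(2a)$ at each step, so $\Delta_k=O(k^{-a})$.
\end{proof}

\subsection{The Exponent $a+3$ and Linear Rates}\label{sec:a3}

We now take $\varphi$ to be the power function used in \cite{LeeW19}, with
a real exponent, and we use the terms $b_j$ to place small bumps on its
graph. In crossing the $j$th bump, gradient descent is pushed far enough
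along $e_j$ to make $r_j$ nonpositive. A method that jumps over the bumps
still has to find the directions $e_j$, at most two at a time.

Fix $p\ge2$ and $0<\mu\le1/(100p)$. Let $\varphi(z)\coloneqq\mu z^p/p$ on
$[0,1]$, extended by zero to the left and by its tangent line to the right.
If $\zeta\in(0,1]$ and $|z-\zeta|\le20\varphi'(\zeta)$, then
$|z/\zeta-1|\le1/(5p)$, and hence
\begin{equation}\label{eq:close}
\tfrac45\le(z/\zeta)^r\le\tfrac54\qquad\text{for }0\le r\le p .
\end{equation}
Let $\zeta_0\coloneqq1$, and define recursively
\[
\eta_j\coloneqq\mu\zeta_j^{p-2},\qquad
s_j\coloneqq\varphi'(\zeta_j)=\eta_j\zeta_j,\qquad
\zeta_{j+1}\coloneqq\zeta_j-20s_j .
\]
Then $\zeta_j\downarrow0$ and $\sum_{j\ge0}s_j=1/20$. For $j\ge1$, let
$\ell_j$ be the tangent line to $\varphi$ at $\zeta_j$, and set
\[
c_j\coloneqq3s_j\sqrt{(p-1)\eta_j},\quad
\theta_j\coloneqq c_j/2,\quad
\gamma_j\coloneqq\eta_jc_j,\quad
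W_j\coloneqq[\zeta_j-9s_j,\;\zeta_j+9s_j].
\]
With these choices,
\begin{equation}\label{eq:m}
m_j=\tfrac92(p-1)\mu^4\zeta_j^{4p-6},\qquad
m_j\le c_j^2=9p(p-1)\eta_j^2\,\varphi(\zeta_j)\le\varphi(\zeta_j)/1000 .
\end{equation}

We check the assumptions of Section~\ref{sec:hidden}. The intervals $W_j$
are disjoint and lie in $(0,1)$. Since
$\varphi''(\zeta_j)=c_j^2/(9s_j^2)$, \eqref{eq:close} gives
\begin{equation}\label{eq:bump}
\frac{2c_j^2}{45}\Bigl(\frac{z-\zeta_j}{s_j}\Bigr)^2
\le\varphi(z)-\ell_j(z)\le
\frac{5c_j^2}{72}\Bigl(\frac{z-\zeta_j}{s_j}\Bigr)^2,\qquad z\in W_j .
\end{equation}
Thus $\varphi-\ell_j>3c_j^2$ at the endpoints of $W_j$, and by convexity
also outside $W_j$. As $\gamma_j\le c_j$, this proves (A3). By
\eqref{eq:m}, $m_{j+1}\le(1-20\eta_j)m_j$, so
$m_j-m_{j+1}\ge10\gamma_j^2$. The other parts of (A1) and (A2) follow from
$c_j\le s_j\le\mu$, $\sum_js_j=1/20$, and the monotonicity of
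$\{\zeta_j\}$.

The next lemma shows that gradient descent behaves on $f$ as it would on
$\varphi$ alone.

\begin{lemma}\label{lem:clock}
Let $x_0=e_0$, $\bar\alpha\in(0,1]$, and $z_k\coloneqq x_k^{(0)}$. Then for
all $k$, we have $z_k\in(0,1]$,
\begin{equation}\label{eq:clock}
\tfrac12\bar\alpha\varphi'(z_k)\le z_k-z_{k+1}
\le\tfrac54\bar\alpha\varphi'(z_k),\qquad\text{and}\qquad
\tfrac45\varphi(z_k)\le f(x_k)\le2\varphi(z_k).
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:clock} by induction, together with the statement
\begin{equation}\label{eq:inv}
0<z_k\le1,\qquad x_k^{(j)}\ge0\ \text{ for all }j\ge1,\qquad
x_k^{(j)}\ge\theta_j\ \text{ whenever }z_k<\zeta_j-s_j .
\end{equation}
This statement is true for $k=0$. Assume that it holds up to index $k$, and
write $\tx_k\coloneqq P(x_k)$ and $\tz_k\coloneqq\tx_k^{(0)}$.

\emph{Upper bound on the step.} By \eqref{eq:ball}, $x_k$ and $\tx_k$ have
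norm at most $1+\sqrt2<3$. Near these points, $h$ agrees with the function
$h_0$ obtained by deleting the norm term from \eqref{eq:h}. This function
is nondecreasing in $x^{(0)}$ and nonincreasing in each $x^{(j)}$, $j\ge1$.
Since $x_k-\tx_k\in\partial h_0(\tx_k)$, we get $\tz_k\le z_k$ and
$\tx_k^{(j)}\ge x_k^{(j)}\ge0$.

Let $H(t)\coloneqq h_0(\tx_k+(t-\tz_k)e_0)$. By (A3), near any $t\in(0,1]$
the function $H$ is the maximum of $\varphi$, a constant, and, if
$t\in W_j$, an affine function of slope $s_j\le\frac54\varphi'(t)$. So the
right derivative of $H$ is at most $\frac54\varphi'(t)$ for $t\in(0,1]$. By
convexity, the same bound holds for $t\le0$. Since
$z_k-\tz_k\in\partial H(\tz_k)$,
\begin{equation}\label{eq:speed}
0\le z_k-\tz_k\le\tfrac54\varphi'(\tz_k)\le\tfrac54\varphi'(z_k).
\end{equation}
In particular, $\tz_k>0$, and \eqref{eq:close} gives
$f(x_k)\ge\varphi(\tz_k)\ge\frac45\varphi(z_k)$.

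\emph{The active terms.} If $r_j(x_k)>0$, then $z_k\ge\zeta_j-s_j$ by
\eqref{eq:inv}, and so $r_j(x_k)\le m_j\le\varphi(z_k)/800$ by
\eqref{eq:close} and \eqref{eq:m}. Hence, for every $j$,
\[
r_j(\tx_k)\le r_j(x_k)\le\varphi(z_k)/800<\varphi(\tz_k).
\]
Also, $b_j(x_k)<\varphi(z_k)$ unless $z_k\in W_j$, in which case
$b_j(x_k)\le\varphi(z_k)+2c_j^2\le2\varphi(z_k)$. Thus
$f(x_k)\le h(x_k)\le2\varphi(z_k)$.

As $j\to\infty$, the functions $r_j$ and $b_j$ tend to zero uniformly on
bounded sets, while $h(\tx_k)>0$. Near $\tx_k$, therefore, $h$ is a maximum
of finitely many smooth functions, and $x_k-\tx_k$ is a convex combination
of the gradients of those that attain the maximum. The only candidates are
$\varphi$ and, if $\tz_k\in W_j$, the function $b_j$. It follows that
\[
z_k-\tz_k\ge\tfrac45\varphi'(\tz_k)\ge\tfrac12\varphi'(z_k),
\]
which completes the proof of \eqref{eq:clock} at index $k$. Moreover,
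\begin{equation}\label{eq:push}
|\tz_k-\zeta_j|\le3s_j\quad\Longrightarrow\quad\tx_k^{(j)}\ge c_j .
\end{equation}
Indeed, if $|\tz_k-\zeta_j|\le3s_j$ and $\tx_k^{(j)}<c_j$, then
\eqref{eq:bump} gives $b_j(\tx_k)>\ell_j(\tz_k)+c_j^2>\varphi(\tz_k)$. Only
$b_j$ would attain the maximum, which forces the contradiction
$\tx_k^{(j)}=x_k^{(j)}+c_j\ge c_j$.

\emph{Crossing a bump.} The first two parts of \eqref{eq:inv} now hold at
index $k+1$. For the third, suppose that $z_{k+1}<\zeta_j-s_j$. Let
$k_0\ge1$ be the first index with $z_{k_0}\le\zeta_j+3s_j$, and let
$k_1\le k+1$ be the first index with $z_{k_1}<\zeta_j-s_j$. The map
$t\mapsto t-\frac54\varphi'(t)$ is increasing, and
$\frac54\varphi'\le2s_j$ on $W_j$. So \eqref{eq:speed} at index $k_0-1$
gives $z_{k_0}\ge\zeta_j+s_j$.

For $k_0\le i<k_1$, we have $z_i\in[\zeta_j-s_j,\zeta_j+3s_j]$ and
$0\le z_i-\tz_i\le2s_j$. Consequently \eqref{eq:push} applies at each such
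$i$. Since $z_{k_0}-z_{k_1}>2s_j$, we also have $\bar\alpha(k_1-k_0)>1$.
Therefore
\[
c_j-x_{k_1}^{(j)}\le(1-\bar\alpha)^{k_1-k_0}c_j\le c_j/e,
\]
and $x_{k+1}^{(j)}\ge x_{k_1}^{(j)}\ge c_j/2=\theta_j$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $a>3$]
Take $p\coloneqq2a/(a-1)>2$, so that $a=p/(p-2)$, and
$\mu\coloneqq1/(100p)$. By Lemma~\ref{lem:clock},
$z_{k+1}=z_k(1-\beta_kz_k^{p-2})$, where $\beta_k$ stays in a compact
subinterval of $(0,1)$. The increments of $z_k^{2-p}$ therefore lie between
two positive constants, so $z_k=\Theta(k^{-1/(p-2)})$. The same argument
gives $\zeta_j=\Theta(j^{-1/(p-2)})$. By \eqref{eq:clock} and \eqref{eq:m},
\[
\Delta_k=\Theta\bigl(k^{-p/(p-2)}\bigr)=\Theta(k^{-a}),\qquad
m_j=\Theta\bigl(j^{-(4p-6)/(p-2)}\bigr)=\Theta(j^{-a-3}).
\]
Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
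Take $p=2$. Lemma~\ref{lem:clock} gives $z_k\le(1-\bar\alpha\mu/2)^k$ and
$\Delta_k\le\mu z_k^2\le e^{-\bar\alpha\mu k}$. Since $20\mu\le1/10$, we
have $\zeta_j=(1-20\mu)^j\ge e^{-22\mu j}$. By \eqref{eq:m},
\[
m_{3k+1}/2\ge\tfrac94\mu^4e^{-44\mu(3k+1)}\ge e^{-140\mu k}
\]
for all large $k$, and Lemma~\ref{lem:hard} applies.
\end{proof}

\end{document}
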